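# Canonical Proxies for Computational Indistinguishability Require a Polynomial Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Marcussen, Putterman, and Vadhan (CCC 2025) showed that any two distributions $X_0,X_1$ have computationally indistinguishable *proxies* $\widetilde X_0,\widetilde X_1$ whose statistical distinguishability matches the computational distinguishability of $X_0,X_1$. Their proxies are built for the pair, although one of them can be chosen without looking at the other distribution. We ask whether both can, so that a single map $X\mapsto\widetilde X$ translates computational distance into statistical distance.

We prove that no such map exists, even with a polynomial loss in advantage and a stretched-exponential loss in circuit size. For all large $n$, every proxy map on $\{0,1\}^n$ that fools circuits of size $n$ with error $1/20$ sends some pair that is $n^{-1/8}$-indistinguishable for size $2^{n^{1/200}}$ to proxies at total variation distance at least $1/2$. The proof also shows that computational distance, at every size in this range, needs distortion $\Omega(n^{1/8})$ to embed into $L_1$.

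For a certain quasi-polynomial size $s$, and against circuits of size $s\cdot n^{\log n}$, we improve $n^{-1/8}$ to $\mathrm{polylog}(n)/n$. This is tight up to the polylogarithmic factor: a map based on maximum entropy guarantees advantage $\Omega(1/n)$ whenever the proxies are at distance at least $1/2$.

The results concern nonuniform Boolean circuits and use no unproved assumptions or oracles. As in the original theorem, distributions are not required to be efficiently samplable.

## 1 Introduction

How well can an observer tell two distributions $X,Y$ on $\{0,1\}^n$ apart? For an unbounded observer, the answer is the total variation distance $d_{\mathrm{TV}}(X,Y)$. The number of samples needed for constant advantage is $\Theta(d_H^{-2}(X,Y))$, where
$$d_H^2(X,Y)=1-\sum_x\sqrt{X(x)Y(x)}$$
is the squared Hellinger distance. For an efficient observer, the relevant quantity is the *computational distance*
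$$d_s(X,Y)=\max_f\,\bigl|\mathbb E f(X)-\mathbb E f(Y)\bigr|,$$
where $f$ ranges over Boolean circuits of size at most $s$.

Following the product bounds of Halevi and Rabin [HR08] and Geier [Gei22], Marcussen, Putterman, and Vadhan [MPV25] reduced the second setting to the first. Their Theorem 1.1 gives, for all $X_0,X_1,s,\varepsilon$, proxies with $d_s(X_b,\widetilde X_b)\le\varepsilon$ such that for every $k$,
$$d_s(X_0^{\otimes k},X_1^{\otimes k})-2k\varepsilon\;\le\; d_{\mathrm{TV}}(\widetilde X_0^{\otimes k},\widetilde X_1^{\otimes k})\;\le\; d_{s'}(X_0^{\otimes k},X_1^{\otimes k})+2k\varepsilon,\tag{1}$$
where $s'\le s\cdot\mathrm{poly}(n,k,1/\varepsilon)$. For small $\varepsilon$, efficient observers therefore need $\Theta(d_H^{-2}(\widetilde X_0,\widetilde X_1))$ samples. Dwork and Tankala [DT25] reduced the size overhead, and removed it when the size may depend on the pair. Steinberger and Zhang [SZ26] gave a geometric treatment through testing regions.

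The proxies in (1) are built for a given pair, so comparing $X_0$ with a third distribution may require a new proxy for $X_0$. Part 4 of the theorem of [MPV25] removes half of this dependence by allowing $\widetilde X_1=X_1$. Removing the other half would give each distribution a single information-theoretic counterpart, valid in every comparison. We show that this is impossible, and we quantify what can be achieved instead.

### 1.1 Main Results

**Definition 1.1.** An *$(s,\varepsilon)$-canonical proxy map* assigns to each distribution $X$ on $\{0,1\}^n$ a distribution $\widetilde X$ on $\{0,1\}^n$ with $d_s(X,\widetilde X)\le\varepsilon$.

The map need not be continuous or computable, and $\widetilde X$ may have any complexity. The left inequality of (1) holds for every such map, by a hybrid argument. The question is whether some map satisfies the right inequality.

Our lower bounds hold even if $\widetilde X$ is not required to resemble $X$. They say that a map which separates all easily distinguishable pairs must separate some hard-to-distinguish pair essentially as well.

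**Theorem 1.2.** *Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. Put*
$$s=n,\qquad s'=2^{n^{1/200}},\qquad\alpha=n^{-1/8}.$$
*For every map $X\mapsto\widetilde X$ from distributions on $\{0,1\}^n$ to distributions on a countable set, there are $X_0,X_1,Y_0,Y_1$ such that:*

1. *$d_s(X_0,X_1)\ge1-\delta$.*
2. *$d_{s'}(Y_0,Y_1)\le\alpha$.*
3. *$d_H^2(\widetilde Y_0,\widetilde Y_1)\ge d_H^2(\widetilde X_0,\widetilde X_1)-\delta$.*

With a smaller but still superpolynomial ratio $s'/s$, the advantage can be made almost as small as $1/n$.

**Theorem 1.3.** *Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. There is a size $s$ with $n\le s\le2^{O(\log^6n)}$ such that the conclusion of Theorem 1.2 holds with*
$$s'=s\cdot n^{\log n},\qquad\alpha=(\log n)^{14}/n.$$

**Corollary 1.4.** *Fix $\delta\in(0,1)$, and let $n,s,s',\alpha$ be as in either theorem. For every $\varepsilon<1/2$ and every $(s,\varepsilon)$-canonical proxy map, there are $Y_0,Y_1$ such that:*

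1. *$d_{s'}(Y_0^{\otimes k},Y_1^{\otimes k})\le k\alpha$ for every $k$.*
2. *$d_{\mathrm{TV}}(\widetilde Y_0,\widetilde Y_1)\ge d_H^2(\widetilde Y_0,\widetilde Y_1)\ge1-2\sqrt{\varepsilon(1-\varepsilon)}-3\sqrt\delta$.*

Part 1 is the hybrid argument. For Part 2, the triangle inequality gives $d_{\mathrm{TV}}(\widetilde X_0,\widetilde X_1)\ge1-2\varepsilon-\delta$. By inequality (2) below,
$$1-d_H^2(\widetilde X_0,\widetilde X_1)\le\sqrt{1-(1-2\varepsilon)^2+2\delta}\le2\sqrt{\varepsilon(1-\varepsilon)}+\sqrt{2\delta},$$
and Item 3 of the theorem completes the proof.

For $\varepsilon\le1/20$ and small $\delta$, the bound in Part 2 exceeds $1/2$. The Hellinger formula then predicts that $O(1)$ samples distinguish $Y_0$ from $Y_1$, whereas circuits of size $s'$ need $\Omega(1/\alpha)$ samples. Making $\varepsilon$ smaller does not help.

We complement this with a construction.

**Theorem 1.5.** *For all $n,s\ge1$ and $\varepsilon,\rho\in(0,1)$, there is an $(s,\varepsilon)$-canonical proxy map such that, for $s'=O(sn/\varepsilon^2)$ and all $X,Y$,*
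$$d_{\mathrm{TV}}(\widetilde X,\widetilde Y)\le2\rho+\sqrt{2n\,d_{s'}(X,Y)/\rho}.$$

Taking $\rho=1/8$, proxies at distance at least $1/2$ certify advantage at least $1/(256n)$. By Corollary 1.4, for the size $s$ of Theorem 1.3 and $1/\mathrm{poly}(n)\le\varepsilon\le1/20$, no map can certify more than $(\log n)^{14}/n$. In this regime, insisting on canonical proxies costs a factor $\widetilde\Theta(n)$ in advantage.

Our proof also has a geometric consequence.

**Corollary 1.6.** *Let $n$ be sufficiently large and $n\le t\le2^{n^{1/200}}$. Every embedding into $L_1$ of the distributions on $\{0,1\}^n$, under the distance $d_t$, has distortion at least $n^{1/8}/2$.*

To our knowledge, earlier lower bounds in this area concern the circuit or query complexity of a simulator for one target [TTV09, CCL18, HV25]. Ours hold for proxies of unlimited complexity. The universal objects of [HV25, GPT26] serve many notions of entropy or loss for one given labeled distribution, which is a different kind of universality. Bun, Desai, and Ferreira Pinto Jr. [BDF26] study distribution testing under distances such as $d_s$.

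### 1.2 Technical Overview

**Keys and payloads.** A sample from our distributions contains $D$ short *keys*, one in each of $D$ slots. It also contains their *payloads*, which are read from a fixed random table. If a few keys carry most of the mass in a slot, a small circuit can memorize their payloads and notice a change. Changes to the payloads of very rare keys are invisible, by a counting argument of the kind used by Goldreich and Krawczyk [GK92].

Expand $\sqrt{\widetilde X}$ in the Fourier basis as a function of the table. The squared coefficients define a random set $S$ of keys to which the proxy pays attention. A successful proxy map would have to meet three requirements:

1. $S$ meets many slots, because changing the payloads of a slot is noticeable.
2. $S$ contains no rare key, because changing those payloads is not noticeable.
3. The law of $S$ barely moves when the key distribution moves slightly in total variation distance.

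We build a slow random walk on key distributions for which these requirements conflict. Each step changes little probability mass, yet no large set of keys is likely to stay free of rare keys after a step.

**Constructing the walk.** The difficulty is that the proxy can attach itself to a few sample points and ignore the unlikely steps that modify them. So a key must be able to become rare even while a sample point carrying it is frozen.

In our first walk, a key is a rounded, noisy copy of a hidden center in a discrete torus. Steps modify blocks of sample points at all scales of a binary tree. These steps can drag the center away from a frozen point, whose own noise absorbs the displacement. Its key then becomes exponentially rare. This happens at an inverse-polynomial rate in each slot, so with polynomially many slots it is likely to happen somewhere in a single step.

Our second walk changes key frequencies by a smaller factor, but at a nearly optimal rate.

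**Origins of the tools.** Fourier proofs of non-embeddability appear in work of Khot and Naor [KN06] and Krauthgamer and Rabani [KR09]. Our combination of a walk with a table resembles the relative expanders of Arzhantseva and Tessera [AT15]. The dragging argument uses canonical paths [DS91], with block moves reminiscent of multigrid Monte Carlo [GS89].

Theorem 1.5 combines standard ideas: regularized maximum entropy [DPS07], stability from strong convexity [BE02], and a minimax argument as in [BSW03, Hol05].

### 1.3 Organization of the paper

Section 2 collects notation. Section 3 reduces the lower bounds to constructing a suitable walk. Sections 4 and 5 construct the two walks, and Section 6 proves Theorem 1.5.

## 2 Preliminaries

Circuits have fan-in two and free constants, and size counts gates. We write $\log$ for $\log_2$ and measure KL divergence in nats. We use the following standard facts:
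$$d_H^2\le d_{\mathrm{TV}}\le\sqrt{1-(1-d_H^2)^2}\le\sqrt2\,d_H,\qquad \mathrm{KL}\ge2d_H^2.\tag{2}$$

For $s\ge n$, circuits of size $s$ compute at most $2^{O(s\log s)}$ functions on $\{0,1\}^n$.

McDiarmid's inequality concerns a function of independent variables in which the $j$th variable can change the value by at most $c_j$. Such a function deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum_jc_j^2)$.

We prove both lower bounds in a more general form.

**Definition 2.1.** The tuple $(s,s',\alpha,\delta)$ is an *obstruction at length $n$* if the following holds. For every map $\Phi$ from distributions on $\{0,1\}^n$ to unit vectors in a real Hilbert space, there are $X_0,X_1,Y_0,Y_1$ with
$$d_s(X_0,X_1)\ge1-\delta,\qquad d_{s'}(Y_0,Y_1)\le\alpha,\qquad\langle\Phi(Y_0),\Phi(Y_1)\rangle\le\langle\Phi(X_0),\Phi(X_1)\rangle+\delta.$$

Taking $\Phi(X)=\sqrt{\widetilde X}$ turns an obstruction into the three items of Theorem 1.2.

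## 3 From Key Systems to Obstructions

**Definition 3.1.** A *key system* with $D$ slots and $\ell$-bit keys consists of:

- a finite set $Q$ of *coordinates* and a random subset $J\subseteq Q$;
- independent random *columns* $z_1,\dots,z_D$, each with full support on $\Sigma^Q$ for a finite alphabet $\Sigma$;
- a finite set of *rows*, and for each slot $i$ a function $\kappa_i(z_i,j)\in\{0,1\}^\ell$ of the column $z_i$ and a row $j$.

For a *state* $z=(z_1,\dots,z_D)$, let $\mu_z$ be the law of $(\kappa_i(z_i,j))_{i\le D}$ for a uniform row $j$.

A *step* from $z$ to $z'$ first draws $J$ independently of $z$. It then resamples the entries in $J$ of every column, independently across columns, from their conditional law given that column's other entries. Thus $z'$ has the same law as $z$.

A *key* is a pair $(i,\omega)\in[D]\times\{0,1\}^\ell$. Its *frequency* is $\Pr_j[\kappa_i(z_i,j)=\omega]$, which depends only on $z_i$. Given a threshold $\tau$, the key is *rare* if its frequency is at most $\tau$, and *common* otherwise.

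We use two orthogonal projections on the $L_2$ space of functions of $z_i$. The projection $\Pi^i_J$ is conditional expectation given the entries outside $J$. The projection $E_{i,\omega}$ multiplies by the indicator that $(i,\omega)$ is common.

**Definition 3.2.** A key system is *$(N,\tau,\alpha_0,\beta)$-good* if:

**(a)** $\mathbb E\,d_{\mathrm{TV}}(\mu_z,\mu_{z'})\le\alpha_0$.

**(b)** For every slot $i$, there are sets $H_i(z)$ of at most $N$ strings with $\Pr_{z,j}[\kappa_i(z_i,j)\notin H_i(z)]\le\beta$.

**(c)** There is an integer $r\ge1$ such that every set $S$ of at least $\beta D$ keys, all in distinct slots, satisfies
$$\mathop{\mathbb E}_{J_1,\dots,J_r}\ \prod_{(i,\omega)\in S}\bigl\|E_{i,\omega}\,\Pi^i_{J_r}\cdots\Pi^i_{J_1}\,E_{i,\omega}\bigr\|\le\beta^r,$$
where $J_1,\dots,J_r$ are independent copies of $J$.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $0<\beta\le1/100$ and $q=\lceil\log(1/\beta)\rceil$. Suppose there is an $(N,\tau,\alpha_0,\beta)$-good key system with $D$ slots and $\ell$-bit keys, and that*
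$$n\ge D(\ell+q),\qquad s\ge CN(\ell+q),\qquad s'\ge n,\qquad Cs'\log s'\le\frac{\alpha_0^2}{D\tau}.$$
*Then $(s,s',3\alpha_0/\beta,5\sqrt\beta)$ is an obstruction at length $n$.*

For a table $P$ assigning $q$ bits to every key, let $X_{z,P}$ be the law of
$$\bigl(\omega_i,\;P(i,\omega_i)\bigr)_{i\le D},\qquad(\omega_1,\dots,\omega_D)\sim\mu_z,$$
padded with zeros to length $n$. Draw a step $(z,z')$ and an independent uniform table $P$. We define two random pairs of distributions.

- The *far pair* is $(X_{z,P},X_{z,P^i})$. Here $i$ is a uniform slot, and $P^i$ is obtained from $P$ by rerandomizing all entries of slot $i$.
- The *close pair* is $(X_{z,P},X_{z',P''})$. Here $P'$ is obtained from $P$ by rerandomizing the entries of keys that are rare in $z$. Then $P''$ is obtained from $P'$ by rerandomizing the entries of keys that are rare in $z'$.

### 3.1 Computational Distances

**Lemma 3.4.** *Except with probability $2\sqrt\beta$, the far pair has $d_s\ge1-\sqrt\beta$. Except with probability $3\beta$, the close pair has $d_{s'}\le3\alpha_0/\beta$.*

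*Proof.* For the far pair, consider the test that accepts when $\omega_i\in H_i(z)$ and the $i$th payload equals $P(i,\omega_i)$. It compares $\ell+q$ bits with at most $N$ fixed strings, so it has size at most $s$.

On average, the test accepts $X_{z,P}$ with probability at least $1-\beta$, and accepts $X_{z,P^i}$ with probability at most $2^{-q}\le\beta$. Hence $\mathbb E[1-d_s]\le2\beta$, and Markov's inequality gives the first claim.

For the close pair, condition on $z$ and on the entries of the common keys, and fix a circuit $f$. Changing the entry of one key changes $\mathbb Ef(X_{z,P})$ by at most that key's frequency. All frequencies sum to $D$, so the squared frequencies of the rare keys sum to at most $D\tau$. By McDiarmid's inequality, $\mathbb Ef(X_{z,P})$ is within $\alpha_0/2$ of its conditional mean, except with probability $2\exp(-\alpha_0^2/(2D\tau))$.

The same holds for $P'$, with the same mean. For $C$ large enough, a union bound over circuits gives
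$$\Pr\bigl[d_{s'}(X_{z,P},X_{z,P'})>\alpha_0\bigr]\le2^{O(s'\log s')}e^{-(C/2)s'\log s'}\le2^{-s'}\le\beta,$$
where the last step uses $s'\ge q$.

The table $P'$ is uniform and independent of $(z,z')$, so the same bound applies to $X_{z',P'}$ and $X_{z',P''}$. Finally, by (a) and Markov's inequality,
$$d_{\mathrm{TV}}(X_{z,P'},X_{z',P'})=d_{\mathrm{TV}}(\mu_z,\mu_{z'})\le\alpha_0/\beta$$
except with probability $\beta$. The triangle inequality completes the proof. ∎

### 3.2 Inner Products

**Lemma 3.5.** *Let $S$ be as in (c). If $g(z)$ vanishes whenever some key of $S$ is rare in $z$, then $\mathbb E[g(z)g(z')]\le\beta\,\mathbb E[g(z)^2]$.*

*Proof.* Normalize so that $\|g\|=1$. The transition operator of a step is $M=\mathbb E_J\bigotimes_i\Pi^i_J$. It is an average of orthogonal projections, and so is positive semidefinite. Jensen's inequality in an eigenbasis of $M$ gives
$$\langle g,Mg\rangle^r\le\langle g,M^rg\rangle=\mathop{\mathbb E}_{J_1,\dots,J_r}\Bigl\langle g,\ \bigotimes_i\bigl(\Pi^i_{J_r}\cdots\Pi^i_{J_1}\bigr)g\Bigr\rangle.$$
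For each $(i,\omega)\in S$, the projection $E_{i,\omega}$ fixes $g$, so we may insert it on both sides of the $i$th tensor factor. The other factors have norm at most one. Operator norms multiply under tensor products, so (c) bounds the right side by $\beta^r$. ∎

**Lemma 3.6.** *Let $\Phi$ be as in Definition 2.1. Let $I_{\mathrm{far}}$ and $I_{\mathrm{close}}$ be the inner products of the images under $\Phi$ of the two random pairs. Then $\mathbb EI_{\mathrm{close}}\le\mathbb EI_{\mathrm{far}}+\beta$.*

*Proof.* Expand in the parities $\chi$ of the bits of $P$:
$$\Phi(X_{z,P})=\sum_\chi\widehat\Phi_z(\chi)\,\chi(P).$$
Put $w_\chi=\mathbb E_z\|\widehat\Phi_z(\chi)\|^2$. By Parseval's identity, $\sum_\chi w_\chi=1$.

Say that $\chi$ *uses* a key if it involves a bit of that key's entry. Let $\sigma_\chi$ be the fraction of slots in which $\chi$ uses a key. Averaging over a rerandomized set of entries removes exactly the parities that involve those entries. Therefore
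$$\mathbb EI_{\mathrm{far}}=\sum_\chi w_\chi(1-\sigma_\chi).$$

Let $g_\chi(z)=\|\widehat\Phi_z(\chi)\|$ if all keys used by $\chi$ are common in $z$, and let $g_\chi(z)=0$ otherwise. The same observation and Cauchy–Schwarz give
$$\mathbb EI_{\mathrm{close}}\le\sum_\chi\mathbb E[g_\chi(z)g_\chi(z')].$$

Every summand is at most $w_\chi$, again by Cauchy–Schwarz. If $\sigma_\chi\ge\beta$, choose one used key from each slot that has one. Lemma 3.5 then bounds the summand by $\beta w_\chi$. Whether or not $\sigma_\chi\ge\beta$, the summand is therefore at most $w_\chi(1-\sigma_\chi+\beta)$. Summing over $\chi$ proves the lemma. ∎

*Proof of Theorem 3.3.* Consider only outcomes satisfying the distance bounds of Lemma 3.4. Among these, choose a far pair $(X_0,X_1)$ with the largest inner product and a close pair $(Y_0,Y_1)$ with the smallest. Inner products lie in $[-1,1]$, so
$$\langle\Phi(Y_0),\Phi(Y_1)\rangle-6\beta\le\mathbb EI_{\mathrm{close}}\le\mathbb EI_{\mathrm{far}}+\beta\le\langle\Phi(X_0),\Phi(X_1)\rangle+4\sqrt\beta+\beta.$$
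The theorem follows because $7\beta\le\sqrt\beta$. ∎

In the next two sections we fix $\beta=\delta^2/100$ and take $n$ sufficiently large. Implicit constants may depend on $\beta$.

## 4 Proof of Theorem 1.2

Set
$$K=\lfloor n^{1/151}\rfloor,\quad L=K^{20},\quad r=3L,\quad m=\lceil r\log(1/\beta)\rceil,\quad W=2\lceil4K^2m/\beta\rceil.$$
Let $N$ be a prime between $m^2K/\beta$ and $2m^2K/\beta$. Let $D$ be the largest multiple of $N$ that is at most $n/(2K)$. Then $m=O(K^{20})$, $N=O(K^{41})$, and $D=\Omega(K^{150})$.

We construct an $(N,\tau,\alpha_0,\beta)$-good key system with
$$\tau=4\cdot2^{-K},\qquad\alpha_0=(K+1)/L.$$

### 4.1 Defining the Key System

**Rows and steps.** Both the rows and the coordinates are the strings in $\{0,1\}^K$. A *block* is the set of rows with a given prefix. The blocks form a binary tree, and each row lies in $K+1$ of them. To draw $J$, select each block independently with probability $1/L$ and take the union of the selected blocks.

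**Buckets.** Slot $i$ hashes the rows into $N$ buckets by
$$h_i(j)=\sum_{t=1}^Kj_t\,i^{t-1}\bmod N.$$
Two distinct rows collide for at most a $K/N$ fraction of the slots, since their difference defines a nonzero polynomial of degree less than $K$.

**Columns.** The alphabet is $G=\mathbb Z_W^K$. For $0\le t\le K$, let $G_t$ be the subgroup of vectors supported on the first $t$ positions. Define
$$\nu=\Bigl(1-\frac\beta2\Bigr)\mathrm{Unif}(G_0)+\frac\beta{2K}\sum_{t=1}^K\mathrm{Unif}(G_t).$$
To generate column $i$, independently draw:

- a uniform *center* $c_b\in G$ for every bucket $b$;
- an *offset* $u_{b,B}\in\mathbb Z_{\ge0}^K$ for every bucket $b$ and block $B$, whose entries are independent and take the value $a$ with probability $\frac1{m+1}\bigl(\frac m{m+1}\bigr)^a$;
- a *noise* $\xi_j\sim\nu$ for every row $j$.

Then set
$$z_i(j)=c_{h_i(j)}+\sum_{B\ni j}u_{h_i(j),B}+\xi_j\pmod W.\tag{3}$$
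The column has full support because $\nu$ does. The centers, offsets, and noises only serve to define its law, and are not part of the state.

**Keys.** For $y\in G$, let $\mathrm{half}(y)\in\{0,1\}^K$ record which entries lie in $\{W/2,\dots,W-1\}$. Put
$$\kappa_i(z_i,j)=\bigl(h_i(j),\ \mathrm{half}(z_i(j))\bigr).$$
The key length is $\ell=K+\lceil\log N\rceil$. Here and in Section 5, a string $\omega$ that encodes no possible value of $\kappa_i$ has $E_{i,\omega}=0$, so it can be ignored when checking (c).

### 4.2 Proof of Properties (a) and (b)

A step leaves the keys of rows outside $J$ unchanged. So $d_{\mathrm{TV}}(\mu_z,\mu_{z'})\le|J|/2^K$, whose mean is at most $(K+1)/L$. This proves (a).

For (b), let $H_i(z)$ consist of the $N$ most frequent strings in slot $i$. It carries at least as much mass as the $N$ strings $(b,\mathrm{half}(c_b))$, so it suffices to bound the mass outside those.

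The noise of a row is nonzero with probability at most $\beta/2$. Each entry of the row's total offset has mean $(K+1)m$. Adding an integer $a\ge0$ to a uniform element of $\mathbb Z_W$ changes its half with probability at most $2a/W$. Hence the offsets change $\mathrm{half}(c_b)$ with probability at most $2K(K+1)m/W\le\beta/2$. This proves (b).

### 4.3 Making a Key Rare

The next lemma is the main step. It shows that a function supported where a key is common must be sensitive to some block, even if we may not touch one row of that key's bucket.

**Lemma 4.1.** *There is $A=O(K^9m^5)$ with the following property. Let $(i,\omega)$ be a key with bucket $b$, and let $\Gamma=h_i^{-1}(b)$. Let $B_1,\dots,B_{m'}$, with $1\le m'\le m$, be disjoint blocks covering all but at most one row of $\Gamma$.*

*Suppose $f(z_i)$ vanishes whenever $(i,\omega)$ is rare. For each $p\le m'$, let $g_p(z_i)$ be a function that does not depend on the entries in $B_p$. Then*
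$$\|f\|^2\le A\cdot\max_p\|f-g_p\|^2.$$

*Proof.* Write $z$ for $z_i$, and put $\Gamma_p=\Gamma\cap(B_1\cup\dots\cup B_p)$. For $v\in G$, the notation $z+v\mathbf 1_{\Gamma_p}$ means adding $v$ to every row in $\Gamma_p$.

*The destination.* Draw $\Delta$ uniformly from $\{0,\dots,W-1\}^K$, independently of $z$, and let $z^*=z+\Delta\mathbf1_{\Gamma_{m'}}$.

Fix $z$. In $z^*$, each row of $\Gamma_{m'}$ has key $\omega$ with probability $2^{-K}$, and at most one other row can have that key. The expected frequency is thus at most $2\cdot2^{-K}=\tau/2$. By Markov's inequality, $f(z^*)=0$ with probability at least $1/2$. Since this holds for every $z$,
$$\mathbb E\,(f(z)-f(z^*))^2\ge\|f\|^2/2.\tag{4}$$

*The path.* Let $e_t$ be the $t$th unit vector. For $1\le t\le K$, $0\le a<W$, and $0\le p\le m'$, define
$$\Delta^{t,a}=(\Delta_1,\dots,\Delta_{t-1},a,0,\dots,0),\qquad Z_{t,a,p}=z+\Delta^{t,a}\mathbf1_{\Gamma_{m'}}+e_t\mathbf1_{\Gamma_p}.$$
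The moves $Z_{t,a,p-1}\to Z_{t,a,p}$ with $a<\Delta_t$, taken in lexicographic order, lead from $z$ to $z^*$. Including the unused moves only adds nonnegative terms, so
$$|f(z)-f(z^*)|\le\sum_{t=1}^K\sum_{a=0}^{W-1}\sum_{p=1}^{m'}|f(Z_{t,a,p-1})-f(Z_{t,a,p})|.\tag{5}$$

*The law of a point on the path.* We claim that for fixed $t,a,p$, the law of $Z_{t,a,p}$ is pointwise at most $\Lambda=9KW/\beta$ times the law of $z$. Indeed, $Z_{t,a,p}$ is given by formula (3) after the following three substitutions.

1. Replace $c_b$ by $c_b+\Delta^{t,a}$. The new center is uniform, and is independent of $\Delta$ and of all other variables in (3).

2. Add $e_t$ to each of $u_{b,B_1},\dots,u_{b,B_p}$. This multiplies point probabilities by at most $(1+1/m)^p\le3$.

3. If $\Gamma\setminus\Gamma_{m'}=\{x\}$, replace $\xi_x$ by $\xi_x-\Delta^{t,a}$. Condition on the component $\mathrm{Unif}(G_{t'})$ from which $\xi_x$ was drawn. If $t'\ge t$, the new noise is still uniform on $G_{t'}$. If $t'<t$, it is uniform on a coset of $G_{t-1}$ in $G_t$, so its law is at most $W\cdot\mathrm{Unif}(G_t)\le(2KW/\beta)\,\nu$. Overall, its law is at most $(1+2KW/\beta)\,\nu$.

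The substituted variables remain independent, and $3(1+2KW/\beta)\le\Lambda$. This proves the claim.

*Conclusion.* The columns $Z_{t,a,p-1}$ and $Z_{t,a,p}$ differ only inside $B_p$, so $g_p$ has the same value on both. By the claim and the triangle inequality, the corresponding summand of (5) has $L_2$ norm at most $2\sqrt\Lambda\,\|f-g_p\|$.

There are at most $KWm$ summands. Combining (4) and (5) proves the lemma with
$$A=8(KWm)^2\Lambda=O(K^3W^3m^2)=O(K^9m^5).\qquad∎$$

**Lemma 4.2.** *Let the key and blocks be as in Lemma 4.1, and suppose each $B_p$ is contained in one of the sets $J_1,\dots,J_r$. Then*
$$\bigl\|\Pi^i_{J_r}\cdots\Pi^i_{J_1}E_{i,\omega}\bigr\|^2\le1-\frac1{rA}.$$

*Proof.* Let $f_0$ be in the range of $E_{i,\omega}$, and put $f_t=\Pi^i_{J_t}f_{t-1}$. By the Pythagorean theorem,
$$\sum_{t=1}^r\|f_{t-1}-f_t\|^2=\|f_0\|^2-\|f_r\|^2.$$
By Cauchy–Schwarz, $\|f_0-f_t\|^2\le r(\|f_0\|^2-\|f_r\|^2)$ for every $t$.

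If $B_p\subseteq J_t$, then $f_t$ does not depend on the entries in $B_p$, so it can serve as $g_p$. Lemma 4.1 now gives $\|f_0\|^2\le rA(\|f_0\|^2-\|f_r\|^2)$, which rearranges to the claim. ∎

### 4.4 Proof of Property (c)

Draw $J_1,\dots,J_r$. Let $T$ be the set of blocks $B$ such that neither $B$ nor any ancestor of $B$ is selected in any of the $r$ draws. Then $T$ is empty or is a subtree containing the root.

There are at most $4^m$ such subtrees with exactly $m$ nodes. Each lies in $T$ with probability $(1-1/L)^{rm}\le e^{-3m}$. Therefore
$$\Pr[|T|\ge m]\le(4e^{-3})^m\le4^{-m}\le\beta^r/2.$$
On this event, we bound the product in (c) by one.

Now suppose $|T|<m$. Let $F$ be the set of rows outside $J_1\cup\dots\cup J_r$. Their singleton blocks belong to $T$, so $|F|<m$. The maximal selected blocks partition the other rows. Each is the root or a child of a node of $T$, and none lies in $T$, so there are at most $|T|+1\le m$ of them.

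The hash $h_i$ fails to be injective on $F$ for at most an $m^2K/(2N)\le\beta/2$ fraction of the slots. So at least $\beta D/2$ keys of $S$ lie in slots where every bucket contains at most one row of $F$. Lemma 4.2 applies to each of these keys.

Since $rA=O(K^{129})$ and $D=\Omega(K^{150})$, the product in (c) is at most
$$\exp\Bigl(-\frac{\beta D}{4rA}\Bigr)=\exp(-\Omega(K^{21}))\le\beta^r/2,$$
where we used $r=3K^{20}$. Adding the two cases proves (c).

### 4.5 Completing the Proofs

*Proof of Theorem 1.2.* We check the hypotheses of Theorem 3.3 for $s=n$ and $s'=2^{n^{1/200}}$. We have $\ell+q\le2K$, so $D(\ell+q)\le n$. Also $CN(\ell+q)=O(K^{42})\le n$. Finally,
$$\frac{\alpha_0^2}{D\tau}\ge\frac{2^K}{\mathrm{poly}(n)}\ge Cs'\log s'.$$
Because $19/151>1/8$, we have $3\alpha_0/\beta=O(K^{-19})\le n^{-1/8}$. Hence $(n,s',n^{-1/8},\delta)$ is an obstruction. ∎

*Proof of Corollary 1.6.* Suppose $\psi$ satisfies
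$$d_t(X,Y)\le\|\psi(X)-\psi(Y)\|_1\le\gamma\,d_t(X,Y)$$
for all $X,Y$. The kernel $e^{-\|u-v\|_1}$ on $L_1$ is positive definite [Sch38]. So there are unit vectors with $\langle\Phi(X),\Phi(Y)\rangle=e^{-\|\psi(X)-\psi(Y)\|_1}$.

Apply the obstruction above with $\delta=1/10$, noting that $d_n\le d_t\le d_{s'}$. It gives $\exp(-\gamma n^{-1/8})\le e^{-0.9}+0.1<e^{-1/2}$, so $\gamma\ge n^{1/8}/2$. ∎

## 5 Proof of Theorem 1.3

### 5.1 Defining the Key System

Set
$$R=\lceil2\log^2n\rceil^2,\qquad D=\lfloor n/\log^7n\rfloor,\qquad h=\lceil\log D\rceil,\qquad U=\mathbb F_2^{2h^2}.$$
Choose $v_1,\dots,v_D\in U$ so that no nonempty subfamily of at most $2h$ of them sums to zero. A greedy choice works, since each new vector must avoid at most $D^{2h-1}<|U|$ sums.

The coordinates are $Q=[R]\times U$, and each column is uniform in $\{0,1\}^Q$. The set $J$ contains each coordinate independently with a probability $\eta$ chosen below. The rows are the tuples $j=(a_1,\dots,a_R)\in U^R$, and
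$$\kappa_i(z_i,j)=\Bigl(\{a_t,\,a_t+v_i\},\ z_i(t,a_t)\Bigr)_{t\le R}.$$
We encode each unordered pair by its lexicographically first element, so $\ell=R(2h^2+1)=O(\log^6n)$.

A key in slot $i$ with pairs $\pi_t$ and bits $b_t$ has frequency
$$|U|^{-R}\prod_{t=1}^R\#\{a\in\pi_t:\ z_i(t,a)=b_t\}.\tag{6}$$

Let $\lambda=\sqrt{\ln(1/\beta)}$ and put
$$\tau_0=|U|^{-R}\,2^{R/2-\lambda\sqrt R},\qquad N=\lceil1/\tau_0\rceil,\qquad\tau=2^{-\sqrt R}\tau_0.$$
By the central limit theorem, there is a constant $c=c(\beta)\in(0,1)$ such that, for large $n$,
$$\Pr\bigl[\mathrm{Bin}(R,1/2)\le R/2-(\lambda+1)\sqrt R\bigr]\ge c.\tag{7}$$
Choose $r=\lfloor c'D\rfloor$, with $c'\in(0,1)$ a small enough constant that
$$e^{-\beta D/4}+(1-c)^{\beta D/2}\le\beta^r.\tag{8}$$
Finally, set $\eta=(1+\ln|Q|)/r$ and $\alpha_0=R\eta$. Then $1/n\le\alpha_0=O((\log n)^{13}/n)$.

### 5.2 Proof of Properties (a) and (b)

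The keys of a row change only if one of its $R$ coordinates $(t,a_t)$ lies in $J$. This has probability at most $R\eta$, which proves (a).

For (b), let $H_i(z)$ consist of the strings of frequency at least $\tau_0$ in slot $i$. There are at most $N$ of them.

By (6), the key of a given row has frequency $|U|^{-R}2^Z$, where $Z$ counts the indices $t$ with $z_i(t,a_t)=z_i(t,a_t+v_i)$. Since $Z\sim\mathrm{Bin}(R,1/2)$, Hoeffding's inequality shows that this frequency is below $\tau_0$ with probability at most $e^{-2\lambda^2}\le\beta$.

### 5.3 Proof of Property (c)

Say that $F\subseteq Q$ *pins* slot $i$ if it contains both $(t,a)$ and $(t,a+v_i)$ for some $t$ and $a$.

**Claim 5.1.** *If $|F|\le D$, then $F$ pins at most $2|F|$ slots.*

*Proof.* Form a graph on $F$ with one witnessing edge for each pinned slot. The vectors $v_i$ along any cycle have distinct indices and sum to zero. So every cycle has length greater than $2h$.

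Suppose there are more than $2|F|$ edges. Repeatedly deleting vertices of degree at most two then leaves a nonempty subgraph of minimum degree at least three. A breadth-first search to depth $h$ in this subgraph finds more than $2^h\ge D$ distinct vertices, which is a contradiction. ∎

Let $F=Q\setminus(J_1\cup\dots\cup J_r)$ and $m=\lceil\beta D/4\rceil$. A union bound gives
$$\Pr[|F|\ge m]\le(|Q|e^{-\eta r})^m\le e^{-\beta D/4}.$$
If $|F|<m$, then by Claim 5.1 at least $\beta D/2$ keys of $S$ lie in slots that are not pinned.

Fix such a key $(i,\omega)$. Each of its pairs $\pi_t$ has an element $a_t$ with $(t,a_t)\notin F$. By (6), its frequency is at most $|U|^{-R}2^{Z'}$, where $Z'$ counts the indices $t$ with $z_i(t,a_t)=b_t$. Given any values of the entries in $F$, we have $Z'\sim\mathrm{Bin}(R,1/2)$. By (7), the key is therefore common with conditional probability at most $1-c$.

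The entries of a column are independent, so $\Pi=\Pi^i_{J_r}\cdots\Pi^i_{J_1}$ is conditional expectation given the entries in $F$. Conditional Cauchy–Schwarz gives $(\Pi E_{i,\omega}f)^2\le(1-c)\,\Pi(f^2)$ for every $f$. Hence
$$\|E_{i,\omega}\Pi E_{i,\omega}\|=\|\Pi E_{i,\omega}\|^2\le1-c.$$
The expectation in (c) is thus at most the left side of (8), which proves (c).

*Proof of Theorem 1.3.* We have $D(\ell+q)\le n$. Let $s=\lceil CN(\ell+q)\rceil$, so that $\log s=\Theta(\log^6n)$, and let $s'=s\cdot n^{\log n}$. Since $2^{\sqrt R}\ge n^{2\log n}$,
$$Cs'\log s'\le\frac{n^{\log n}\,\mathrm{polylog}(n)}{\tau_0}\le\frac{n^{2\log n-3}}{\tau_0}\le\frac{\alpha_0^2}{D\tau}.$$
Theorem 3.3 applies, and $3\alpha_0/\beta\le(\log n)^{14}/n$. ∎

## 6 Constructing Canonical Proxies: Proof of Theorem 1.5

Let $s'=\lceil C'sn/\varepsilon^2\rceil$ for a large absolute constant $C'$. We first choose a stable model of $X$ with error $\rho$, and then correct it to have error $\varepsilon$.

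Let $\mathcal U$ be uniform on $\{0,1\}^n$, and let $M_X$ be a distribution minimizing
$$\Psi_X(M)=\mathrm{KL}(M\,\|\,\mathcal U)+\frac n\rho\,d_{s'}(M,X).$$

**Lemma 6.1.** *For all $X,Y$, we have $d_{s'}(M_X,X)\le\rho$ and $d_H^2(M_X,M_Y)\le(n/\rho)\,d_{s'}(X,Y)$.*

*Proof.* The first bound follows from $\Psi_X(M_X)\le\Psi_X(X)\le n$.

For the second, let $M=(M_X+M_Y)/2$ and $\mathrm{JS}=\frac12\mathrm{KL}(M_X\|M)+\frac12\mathrm{KL}(M_Y\|M)$. Then
$$\mathrm{KL}(M\|\mathcal U)=\tfrac12\mathrm{KL}(M_X\|\mathcal U)+\tfrac12\mathrm{KL}(M_Y\|\mathcal U)-\mathrm{JS}.$$
Since $d_{s'}(\cdot,X)$ is convex and $\Psi_X(M_X)\le\Psi_X(M)$, we obtain $2\,\mathrm{JS}\le\Psi_X(M_Y)-\Psi_X(M_X)$.

Add the same inequality with $X$ and $Y$ exchanged, and use $|\Psi_X-\Psi_Y|\le(n/\rho)\,d_{s'}(X,Y)$. This gives $2\,\mathrm{JS}\le(n/\rho)\,d_{s'}(X,Y)$. Finally, (2) and the triangle inequality give
$$\mathrm{JS}\ge d_H^2(M_X,M)+d_H^2(M_Y,M)\ge\tfrac12d_H^2(M_X,M_Y).\qquad∎$$

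The correction is a form of the hardcore lemma. Up to parameters, it is the case $k=1$ of [MPV25, Theorem 1.1(4)]. We include the short proof.

**Lemma 6.2.** *If $d_{s'}(M,X)\le\rho$, then some distribution $Z$ has $d_{\mathrm{TV}}(Z,M)\le\rho$ and $d_s(Z,X)\le\varepsilon$.*

*Proof.* Suppose not. By the minimax theorem, there is a convex combination $f$ of size-$s$ circuits and their negatives such that $\mathbb Ef(X)-\mathbb Ef(Z)>\varepsilon$ whenever $d_{\mathrm{TV}}(Z,M)\le\rho$.

By Hoeffding's inequality and a union bound, some average $f'$ of $O(n/\varepsilon^2)$ of these signed circuits is within $\varepsilon/2$ of $f$ at every point. Thus $\mathbb Ef'(X)>\mathbb Ef'(Z)$ for all such $Z$. Moreover, every threshold of $f'$ has a circuit of size $s'$.

Now obtain $Z$ from $M$ by moving the $\rho$ mass on which $f'$ is smallest to a maximizer of $f'$. For every $t<\max f'$,
$$\Pr[f'(Z)>t]=\min\{1,\ \Pr[f'(M)>t]+\rho\}\ge\Pr[f'(X)>t].$$
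Hence $\mathbb Ef'(Z)\ge\mathbb Ef'(X)$, which is a contradiction. ∎

*Proof of Theorem 1.5.* Let $\widetilde X$ be the distribution given by Lemma 6.2 for $M_X$ and $X$. It depends only on $X$ and the parameters, and $d_s(\widetilde X,X)\le\varepsilon$. By (2) and Lemma 6.1,
$$d_{\mathrm{TV}}(\widetilde X,\widetilde Y)\le2\rho+\sqrt2\,d_H(M_X,M_Y)\le2\rho+\sqrt{2n\,d_{s'}(X,Y)/\rho}.\qquad∎$$

## 7 Conclusion

The characterization of [MPV25] must choose its proxies with knowledge of the comparison being made. Fixing one proxy per distribution costs a polynomial factor in advantage, even when the circuit size may grow from $n$ to $2^{n^{1/200}}$. For the quasi-polynomial size of Theorem 1.3, the advantage that proxies at distance $1/2$ can certify is $\widetilde\Theta(1/n)$.

We leave three questions open.

1. Does the nearly linear loss of Theorem 1.3 hold with the size gap of Theorem 1.2?
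2. What is the exact loss in sample complexity? For proxies at distance at least $1/2$, Theorem 1.5 guarantees that $O(n^2)$ samples suffice, by repeating the single-sample test. Corollary 1.4 shows that $\widetilde\Omega(n)$ may be needed.
3. What is the optimal loss for efficiently samplable distributions? Our examples use large random tables and do not address this case.
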